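\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dL}{\mathrm{d}_L^*}

\begin{document}

\title{\large\bf Dissipative hybrid stochastic systems with small feedback delays:\\
a short proof of stability and convergence of evolution systems of measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract}\quad
We consider a globally Lipschitz stochastic differential equation, switched by a
finite irreducible Markov chain, with a linear feedback based on observations made at
intervals of length $\rho$. The continuously observed system is assumed to be
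dissipative. Li, Lin and Pu showed that for small $\rho$ there is a unique periodic
evolution system of measures, that it is asymptotically stable in distribution, and
that it converges to the invariant measure of the continuously observed system as
$\rho\to0$. We derive all of this from a single mean square estimate, with no
tightness estimates and no coupling time. Under the same assumptions, the proof also
gives an exponential rate of stability and an error of order at most $\sqrt\rho$,
uniformly in time, in the bounded Lipschitz metric. These two bounds hold for every
deterministic measurable delay bounded by a sufficiently small $\rho$.

\medskip
{\bf Keywords.} Markovian switching; Delay feedback; Evolution system of measures;
Stability in distribution; Limit measure.

\section{Introduction}

When the coefficients of a stochastic equation depend on time, the role of an
invariant measure is played by an evolution system of measures, see Da Prato and
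R\"ockner \cite{DR}. The effect of a vanishing delay on periodic and invariant
measures was examined in \cite{LWW1,LWW2} for lattice systems, and limits of evolution
systems of measures were examined in \cite{WCT,LLP1}.

For hybrid equations, that is, equations with Markovian switching, stability in
distribution was studied in \cite{YM} without delay and in \cite{YZM,DDD} with delay.
In the recent papers \cite{LS,LLW} the delayed term perturbs a drift which is
dissipative in the current state, on average over the modes. In feedback control the
delayed term is itself the source of stability. Mao \cite{M} introduced feedback based
on discrete-time observations for hybrid equations. Stabilization in distribution was
obtained in \cite{YHLM} for delay feedback and in \cite{LLLM} for discrete-time
observations. The authors of \cite{LS} also describe joint work with Zhao on the latter
problem, by two methods tied to the sampling structure; we know that work only from
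their description.

The closest work is that of Li, Lin and Pu \cite{LLP}. Their main result
\cite[Theorems 4.6, 4.7 and 4.9]{LLP} concerns the dissipative, globally Lipschitz
system with a small observation interval. It gives a unique periodic evolution system
of measures, its stability in distribution, and its convergence as the interval
shrinks. The proof starts from four lemmas on finite-time convergence, boundedness,
contraction and equicontinuity, for whose proofs the reader is sent to
\cite{LLLM,DDD}. It then uses a Krylov--Bogolyubov construction, the Arzel\`a--Ascoli
theorem, a stability theorem from \cite{LLP1} based on the coupling time of two chains,
and an abstract limit theorem.

The purpose of this paper is to prove the same result, stated below as Theorems
\ref{Tstab} and \ref{Tconv}, from one inequality. Lemma \ref{Lmain} bounds the distance
from a solution to any approximate solution in terms of the error with which the latter
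satisfies the equation. We apply it to three approximate solutions:
\begin{itemize}
\item another solution, which gives contraction;
\item the zero function, which gives bounded moments;
\item the solution without delay, which gives convergence as $\rho\to0$.
\end{itemize}
The first two facts show in a few lines that the transition probabilities are Cauchy as
the initial time tends to $-\infty$. The third is uniform in time, so it passes
directly to the limit measures.

The individual tools are known. Estimating the increment over one delay interval from
the equation, and absorbing it in a quadratic Lyapunov inequality, is the idea of
\cite{M,LLLM}. The absorption by a weighted supremum is a Halanay or small-gain
argument \cite{H,T}. The Cauchy argument comes from \cite{YM} and, in pullback form,
from \cite[Section 2]{LLP1}. Spending half of the time on mixing the chain and half on
contraction is also a familiar device, see, e.g., \cite{MS}. Convergence rates for
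invariant measures of Euler schemes with switching appear in \cite{BSY}, and
uniform-in-time error bounds for fast sampling with small noise in \cite{DS}. Our
contribution is to arrange these ideas so that one estimate does all the work.

We now fix the setting. The symbol $|\cdot|$ denotes the Euclidean norm of a vector or
the trace norm of a matrix. For $0\le\rho\le1$, let $C_\rho=C([-\rho,0],\R^n)$ with
the maximum norm $\|\cdot\|$; thus $C_0=\R^n$. The segment of a path $u$ at time $t$ is
$u_t(\tau)=u(t+\tau)$, $-\rho\le\tau\le0$. On a filtered probability space satisfying
the usual conditions, let $W$ be an $m$-dimensional two-sided Wiener process and $r$ an
independent right continuous irreducible Markov chain on $S=\{1,\dots,N\}$ with
generator $\Gamma=(\gamma_{ji})$. We write $r_{s,j}$ for the chain started from $j$ at
time $s$, and $\pi$ for its stationary distribution. By the Perron--Frobenius theorem
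there are $c,\gamma>0$ such that
\begin{equation}\label{mix}
\sum_{i\in S}|P\{r_{s,j}(t)=i\}-\pi_i|\le ce^{-\gamma(t-s)},\qquad t\ge s,\ j\in S.
\end{equation}

Given a Borel function $\rho_0:\R\to[0,\rho]$, we study
\begin{equation}\label{eq}
du(t)=\big[h(r(t),u(t))+A(r(t))u(t-\rho_0(t))\big]dt+\sigma(r(t),u(t))\,dW(t),
\quad t>s,
\end{equation}
with $u_s=\xi\in C_\rho$ and $r(s)=j\in S$. Here $h:S\times\R^n\to\R^n$,
$\sigma:S\times\R^n\to\R^{n\times m}$ and $A(j)\in\R^{n\times n}$. The case $\rho=0$,
which is allowed, is the equation without delay. Its drift is $b(j,x)=h(j,x)+A(j)x$.
We make two assumptions.

\medskip
$(A_1)$ For each $j\in S$, $h(j,\cdot)$ and $\sigma(j,\cdot)$ are globally Lipschitz.

\medskip
$(A_2)$ There are $\beta>0$ and symmetric positive definite matrices $Q_j$ such that,
for all $j\in S$ and $x,y\in\R^n$, with $\Delta=\sigma(j,x)-\sigma(j,y)$,
\[
2(x-y)^TQ_j[b(j,x)-b(j,y)]+\operatorname{trace}(\Delta^TQ_j\Delta)
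+\sum_{i\in S}\gamma_{ji}(x-y)^TQ_i(x-y)\le-\beta|x-y|^2 .
\]

These are the assumptions of \cite[Section 4]{LLP}. Under $(A_1)$, Eq.~\eqref{eq} has
a unique solution $u(t,s,\xi,j)$, its supremum over any bounded time interval is square
integrable, and $(u_t(s,\xi,j),r_{s,j}(t))$ is a Markov process. For these standard
facts and the generalized It\^o formula we refer to \cite{MY}. The letter $C$ denotes
constants that depend only on $h,\sigma,A,\Gamma,\beta$ and the $Q_j$. In particular,
they do not depend on $\rho$, $\rho_0$, the times or the initial data.

Section 2 contains the basic estimate and the construction of the evolution system of
measures. Section 3 treats the limit $\rho\to0$, and for completeness also gives a
condensed proof of the abstract limit theorem of \cite{LLP}. Section 4 specializes to
discrete-time observations.

\section{Existence}

Let $H_\rho=C_\rho\times S$ with the distance $\|\xi-\xi'\|+|j-j'|$. For a function
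$\varphi$ and probability measures $\mu,\nu$ on a complete separable metric space, put
$(\varphi,\mu)=\int\varphi\,d\mu$,
$\|\varphi\|_L=\sup|\varphi|+\operatorname{Lip}(\varphi)$ and
\[
\dL(\mu,\nu)=\sup_{\|\varphi\|_L\le1}|(\varphi,\mu)-(\varphi,\nu)|.
\]
The metric $\dL$ is complete and metrizes weak convergence
\cite[Sections 11.3 and 11.5]{D}. Let
\[
P_{s,t}\varphi(\xi,j)=\E\varphi(u_t(s,\xi,j),r_{s,j}(t)),
\]
and let $P^*_{s,t}$ be the dual operator on measures. A family $(\mu_t)_{t\in\R}$ of
probability measures is an \emph{evolution system of measures} if
$P_{s,t}^*\mu_s=\mu_t$ for all $s\le t$. It is \emph{$\varpi$-periodic}, where
$\varpi>0$, if $\mu_{t+\varpi}=\mu_t$ for all $t$.

We begin with the estimate on which the rest depends.

\begin{lem}\label{Lmain}
Suppose $(A_1)$--$(A_2)$ hold. There are $\rho^*\in(0,1]$ and $\lambda>0$, independent
of $\rho$ and $\rho_0$, with the following property. Let $0\le\rho\le\rho^*$,
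$u=u(\cdot,s,\xi,j)$ and $r=r_{s,j}$. Let $v$ be a continuous adapted process on
$[s-\rho,\infty)$ such that $v_s$ is deterministic,
$\E\sup_{s\le t\le T}|v(t)|^2<\infty$ for all $T>s$, and
\begin{equation}\label{pert}
dv=\big[h(r,v)+A(r)v(t-\rho_0(t))+p\big]dt+\big[\sigma(r,v)+q\big]dW,\quad t>s,
\end{equation}
where $p,q$ are progressively measurable and $\E(|p(t)|^2+|q(t)|^2)\le\varepsilon$ for
all $t\ge s$. Then
\begin{equation}\label{main}
\E\|u_t-v_t\|^2\le C\big(\|\xi-v_s\|^2e^{-\lambda(t-s)}+\varepsilon\big),\qquad t\ge s.
\end{equation}
\end{lem}

\begin{proof}
We may assume $\varepsilon>0$. Set $\lambda=\beta/(4\max_i|Q_i|)$, $z=u-v$ and
\[
w(t)=\|z_s\|^2e^{-\lambda(t-s)}+\varepsilon,\qquad
D(t)=\sup_{t-\rho\le\tau\le t}|z(\tau)-z(t)|.
\]
Note that $w(\tau)\le e^{\lambda(t-\tau)}w(t)$ for $\tau\le t$. Fix $T>s$ and let
\[
M=\sup_{s-\rho\le t\le T}\frac{\E|z(t)|^2}{w(t)}<\infty .
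\]
We shall bound $M$ independently of $T$. Below, $s\le t\le T$. We have
$dz=F\,dt+G\,dW$ with
\[
F=b(r,u)-b(r,v)+A(r)\big[z(t-\rho_0(t))-z(t)\big]-p,\qquad
G=\sigma(r,u)-\sigma(r,v)-q .
\]

We first estimate $D$. By $(A_1)$ and the definition of $M$,
$\E(|F(t)|^2+|G(t)|^2)\le C(1+M)w(t)$. With $t_0=\max\{s,t-\rho\}$, the
Cauchy--Schwarz and Doob inequalities give
\[
\E\sup_{t_0\le\tau\le t}|z(\tau)-z(t_0)|^2
\le C\int_{t_0}^t\E(|F|^2+|G|^2)\,d\tau\le C\rho(1+M)w(t).
\]
If $t-\rho<s$, the remaining interval $[t-\rho,s]$ adds at most $2\|z_s\|$ to $D(t)$,
and in that case $\|z_s\|^2\le e^{\lambda}w(t)$. Hence
\begin{equation}\label{osc}
\E D(t)^2\le C(1+\rho M)w(t).
\end{equation}

Next let $V(t)=\E[z(t)^TQ_{r(t)}z(t)]$. By the generalized It\^o formula $V$ is
absolutely continuous. Using $(A_2)$, $(A_1)$, Young's inequality and \eqref{osc}, we
get for almost every $t$
\begin{align*}
V'&=\E\Big[2z^TQ_rF+\operatorname{trace}(G^TQ_rG)+\sum_{i\in S}\gamma_{ri}z^TQ_iz\Big]\\
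&\le-\beta\,\E|z|^2+C\,\E\big[|z|(D+|p|+|q|)+|q|^2\big]\\
&\le-\tfrac\beta2\,\E|z|^2+C(\E D^2+\varepsilon)
\ \le\ -2\lambda V+C(1+\rho M)w .
\end{align*}
Therefore
\[
V(t)\le e^{-2\lambda(t-s)}V(s)+C(1+\rho M)\int_s^te^{-2\lambda(t-\tau)}w(\tau)\,d\tau
\le C(1+\rho M)w(t).
\]
The $Q_i$ are positive definite, and $|z|^2\le w$ on $[s-\rho,s]$. It follows that
$M\le C_1(1+\rho M)$ for a constant $C_1\ge1$ of the same kind as $C$. Take
$\rho^*=1/(2C_1)$. Then $M\le2C_1$ for every $T$, and \eqref{main} follows from
\eqref{osc} and $\|z_t\|\le|z(t)|+D(t)$.
\end{proof}

From now on $\rho^*$ and $\lambda$ are the constants of Lemma \ref{Lmain}.

\begin{cor}\label{Cor}
Suppose $(A_1)$--$(A_2)$ hold and $0\le\rho\le\rho^*$. Then for $t\ge s$,
\begin{align}
\E\|u_t(s,\xi,j)-u_t(s,\xi',j)\|^2&\le C\|\xi-\xi'\|^2e^{-\lambda(t-s)},\label{contr}\\
\E\|u_t(s,\xi,j)\|^2&\le C(1+\|\xi\|^2).\label{bound}
\end{align}
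In particular, $P_{s,t}$ is Feller, that is, it maps $C_b(H_\rho)$ into itself.
\end{cor}

\begin{proof}
For \eqref{contr}, take $v=u(\cdot,s,\xi',j)$ and $p=0$, $q=0$ in Lemma \ref{Lmain}.
For \eqref{bound}, take $v=0$, $p=-h(r,0)$ and $q=-\sigma(r,0)$. The Feller property
follows from \eqref{contr} by bounded convergence.
\end{proof}

\begin{lem}\label{Lcauchy}
Suppose $(A_1)$--$(A_2)$ hold and $0\le\rho\le\rho^*$. Put
$\kappa=\min\{\lambda/4,\gamma/2\}$. Then for $s'\le s\le t$ and
$(\xi,j),(\xi',j')\in H_\rho$,
\[
\dL\big(P_{s,t}^*\delta_{\xi,j},P_{s',t}^*\delta_{\xi',j'}\big)
\le C(1+\|\xi\|+\|\xi'\|)e^{-\kappa(t-s)} .
\]
\end{lem}

\begin{proof}
Let $\|\varphi\|_L\le1$, $\theta=(s+t)/2$ and $\chi=P_{\theta,t}\varphi$. Then
$|\chi|\le1$, and \eqref{contr} gives
$|\chi(\zeta,i)-\chi(0,i)|\le C\|\zeta\|e^{-\kappa(t-s)}$ for $(\zeta,i)\in H_\rho$. By
the Markov property,
\[
P_{s',t}\varphi(\xi',j')=\E\chi\big(u_\theta(s',\xi',j'),r_{s',j'}(\theta)\big).
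\]
On the right, replace the segment by $0$ and estimate the error by \eqref{bound}. Then
replace the law of $r_{s',j'}(\theta)$ by $\pi$ and estimate the error by \eqref{mix},
noting that $\theta-s'\ge(t-s)/2$. This yields
\[
\Big|P_{s',t}\varphi(\xi',j')-\sum_{i\in S}\pi_i\chi(0,i)\Big|
\le C(1+\|\xi'\|)e^{-\kappa(t-s)} .
\]
The same inequality, with the same sum, holds for $(s,\xi,j)$ in place of
$(s',\xi',j')$. The triangle inequality finishes the proof.
\end{proof}

\begin{thm}\label{Texist}
Suppose $(A_1)$--$(A_2)$ hold and $0\le\rho\le\rho^*$. Then Eq.~\eqref{eq} has an
evolution system of measures $(\mu_t)_{t\in\R}$ such that
\begin{equation}\label{exp}
\dL\big(P_{s,t}^*\delta_{\xi,j},\mu_t\big)\le C(1+\|\xi\|)e^{-\kappa(t-s)},
\qquad s\le t,\ (\xi,j)\in H_\rho .
\end{equation}
If $\rho_0$ is $\varpi$-periodic, then so is $(\mu_t)$. Every periodic evolution system
of measures of \eqref{eq} coincides with $(\mu_t)$.
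\end{thm}

\begin{proof}
By Lemma \ref{Lcauchy} and completeness,
$\mu_t=\lim_{s'\to-\infty}P_{s',t}^*\delta_{0,1}$ exists, and letting $s'\to-\infty$
in that lemma gives \eqref{exp}. For $\varphi\in C_b(H_\rho)$ and $s\le t$, the Feller
property gives
\[
(P_{s,t}\varphi,\mu_s)=\lim_{s'\to-\infty}P_{s',s}P_{s,t}\varphi(0,1)
=\lim_{s'\to-\infty}P_{s',t}\varphi(0,1)=(\varphi,\mu_t),
\]
so $(\mu_t)$ is an evolution system of measures. If $\rho_0$ is $\varpi$-periodic, then
$P_{s'+\varpi,t+\varpi}=P_{s',t}$, whence $\mu_{t+\varpi}=\mu_t$. Finally, if $(\nu_t)$
is an evolution system of measures with some period $\varpi'$, then by \eqref{exp} and
bounded convergence
\[
(\varphi,\nu_t)=(P_{t-k\varpi',t}\varphi,\nu_t)\longrightarrow(\varphi,\mu_t)
\quad\text{as }k\to\infty.\qedhere
\]
\end{proof}

\section{Limits of evolution systems of measures}

In this section a superscript $\rho$ indicates the dependence on the delay. When
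$\rho=0$, every $\varpi>0$ is a period. Thus the system given by Theorem \ref{Texist}
is a constant $\mu^0$, and $\mu^0$ is the unique invariant measure of the equation
without delay.

To compare measures on $H_\rho$ and $H_0$ we use two maps. The map
$T_\rho:H_\rho\to H_0$ is given by $T_\rho(\xi,j)=(\xi(0),j)$, and the map
$I_\rho:H_0\to H_\rho$ regards a point of $\R^n$ as a constant path.

\begin{thm}\label{Trate}
Suppose $(A_1)$--$(A_2)$ hold and $0<\rho\le\rho^*$. Then the system $(\mu_t^\rho)$ of
Theorem \ref{Texist} satisfies, for all $t\in\R$,
\[
\dL\big(\mu_t^\rho\circ T_\rho^{-1},\mu^0\big)
\le\dL\big(\mu_t^\rho,\mu^0\circ I_\rho^{-1}\big)\le C\sqrt\rho .
\]
\end{thm}

\begin{proof}
The first inequality holds because $T_\rho$ is $1$-Lipschitz and $T_\rho I_\rho$ is the
identity. For the second, let $v(t)=u^0(t,s,0,1)$ for $t\ge s$ and $v=0$ on
$[s-\rho,s]$. By \eqref{bound} for the equation without delay, the drift and diffusion
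coefficients of $v$ have second moments at most $C$. The Cauchy--Schwarz and Doob
inequalities therefore give
\begin{equation}\label{incr}
\E\sup_{t-\rho\le\tau\le t}|v(\tau)-v(t)|^2\le C\rho,\qquad t\ge s.
\end{equation}
Now $v$ satisfies \eqref{pert} with $q=0$ and $p=A(r)[v(t)-v(t-\rho_0(t))]$, so Lemma
\ref{Lmain} applies with $\xi=v_s=0$ and $\varepsilon=C\rho$. Together with
\eqref{incr}, it gives
\[
\E\sup_{t-\rho\le\tau\le t}|u^\rho(\tau,s,0,1)-u^0(t,s,0,1)|^2\le C\rho,\qquad t\ge s.
\]
The two solutions are driven by the same chain. Hence, for $\varphi$ on $H_\rho$ with
$\|\varphi\|_L\le1$,
\[
|P^\rho_{s,t}\varphi(0,1)-P^0_{s,t}(\varphi\circ I_\rho)(0,1)|\le C\sqrt\rho .
\]
Let $s\to-\infty$ and use \eqref{exp}.
\end{proof}

The abstract limit theorem \cite[Theorem 3.1]{LLP} is not needed for our main result.
We include it because its proof also reduces to one inequality. The idea of this proof
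is that of \cite{LLP}; we only shorten it.

Let $(X,d)$ be a Polish space, $\mathcal H_\rho=C([-\rho,0],X)\times S$ and
$\mathcal H_0=X\times S$, and define $T_\rho$ as before. For $0\le\rho\le1$, let
$(Z^\rho(t,s,\psi,j),r_{s,j}(t))$ be a Markov process in $\mathcal H_\rho$ with Feller
transition operators $\mathcal P^\rho_{s,t}$. For a compact set
$K\subseteq C([-1,0],X)$, put $K_\rho=\{(\psi|_{[-\rho,0]},j):\psi\in K,\ j\in S\}$ and
\[
a_\rho(K,s,t,\eta)=\sup_{(\psi,j)\in K_\rho}
P\big\{d\big(Z^\rho(t,s,\psi,j)(0),Z^0(t,s,\psi(0),j)\big)\ge\eta\big\}.
\]

\begin{thm}\label{Tabs}
Assume that $a_\rho(K,s,t,\eta)\to0$ as $\rho\to0$ for every compact $K$, $s\le t$ and
$\eta>0$. Let $\rho_k\in(0,1]$, and let $(\nu^k_t)_{t\in\R}$ be an evolution system of
measures for $\mathcal P^{\rho_k}$. Suppose that for each $t$ and $\eta>0$ there is a
compact $K$ with $\nu^k_t(K_{\rho_k})>1-\eta$ for all $k$. Put
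$\bar\nu^k_t=\nu_t^k\circ T_{\rho_k}^{-1}$. Then:

(i) For each $t$, the sequence $\{\bar\nu^k_t\}_k$ is tight on $\mathcal H_0$.

(ii) If $\rho_k\to0$ and $\bar\nu^k_t\to\nu_t$ weakly for every $t$, then $(\nu_t)$ is
an evolution system of measures for $\mathcal P^0$.
\end{thm}

\begin{proof}
(i) The set $T_\rho K_\rho=\{\psi(0):\psi\in K\}\times S$ is compact and does not
depend on $\rho$.

(ii) Fix $s\le t$, $\|\varphi\|_L\le1$ and $\eta>0$, and choose $K$ for $s$ and $\eta$.
The function
$g_k=\mathcal P^{\rho_k}_{s,t}(\varphi\circ T_{\rho_k})
-(\mathcal P^0_{s,t}\varphi)\circ T_{\rho_k}$
satisfies $|g_k|\le2$ everywhere and $|g_k|\le\eta+2a_{\rho_k}(K,s,t,\eta)$ on
$K_{\rho_k}$. Thus
\[
|(\varphi,\bar\nu^k_t)-(\mathcal P^0_{s,t}\varphi,\bar\nu^k_s)|=|(g_k,\nu^k_s)|
\le3\eta+2a_{\rho_k}(K,s,t,\eta).
\]
Since $\mathcal P^0_{s,t}\varphi$ is bounded and continuous, letting $k\to\infty$ and
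then $\eta\to0$ gives $(\varphi,\nu_t)=(\mathcal P^0_{s,t}\varphi,\nu_s)$. Bounded
Lipschitz functions determine measures, so (ii) follows.
\end{proof}

\section{Application}

We turn to the control problem of \cite{LLLM,LLP}. If the state is observed only at the
integer multiples of $\rho>0$, the controlled system is
\begin{equation}\label{ce}
du(t)=\big[h(r(t),u(t))+A(r(t))u(\rho\lfloor t/\rho\rfloor)\big]dt
+\sigma(r(t),u(t))\,dW(t).
\end{equation}
This is \eqref{eq} with the $\rho$-periodic delay
$\rho_0(t)=t-\rho\lfloor t/\rho\rfloor$. Continuous observation leads to
\begin{equation}\label{coe}
du^0(t)=\big[h(r(t),u^0(t))+A(r(t))u^0(t)\big]dt+\sigma(r(t),u^0(t))\,dW(t),
\end{equation}
which is \eqref{eq} with $\rho=0$. The notion of stability in \cite{LLP} is the
following.

\begin{defn}
An evolution system of measures $(\mu_t)$ is \emph{asymptotically stable in
distribution} if $P_{s,t}\varphi(\xi,j)-(\varphi,\mu_t)\to0$ as $t\to+\infty$, for all
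$\varphi\in C_b(H_\rho)$, $s\in\R$ and $(\xi,j)\in H_\rho$.
\end{defn}

\begin{thm}\label{Tstab}
Suppose $(A_1)$--$(A_2)$ hold and $0<\rho\le\rho^*$. Then Eq.~\eqref{ce} has a unique
$\rho$-periodic evolution system of measures $(\mu^\rho_t)_{t\in\R}$. It satisfies
\eqref{exp} and is asymptotically stable in distribution.
\end{thm}

\begin{proof}
In view of Theorem \ref{Texist}, it only remains to pass from Lipschitz to continuous
test functions. Any sequence of times tending to $+\infty$ has a subsequence $t_k$ with
$\rho_0(t_k)\to\tau\in[0,\rho]$. The process $(u_t,r(t))$ started at time $0$ is almost
surely continuous at the fixed time $\tau$. So, by periodicity and bounded convergence,
\[
\mu^\rho_{t_k}=P^*_{0,\rho_0(t_k)}\mu^\rho_0\longrightarrow
P^*_{0,\tau}\mu^\rho_0=\mu^\rho_\tau\quad\text{weakly}.
\]
By \eqref{exp}, $P^*_{s,t_k}\delta_{\xi,j}$ has the same weak limit. Hence
$P_{s,t_k}\varphi(\xi,j)-(\varphi,\mu^\rho_{t_k})\to0$ for every
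$\varphi\in C_b(H_\rho)$.
\end{proof}

\begin{rem}
Theorem \ref{Tstab} contains Theorems 4.6 and 4.7 of \cite{LLP}. The first of these is
printed without $(A_2)$, but its proof uses $(A_2)$, and the assumption cannot simply
be dropped. Indeed, if $n=N=1$, $h=1$, $A=0$ and $\sigma=0$, a $\rho$-periodic
evolution system would give a probability measure on $\R$ invariant under translation
by $\rho$.
\end{rem}

The next theorem is \cite[Theorem 4.9]{LLP}, with a rate added. As in the proof given
there, weak convergence refers to the images of the measures under $T_\rho$.

\begin{thm}\label{Tconv}
Suppose $(A_1)$--$(A_2)$ hold, $0<\rho_k\le\rho^*$ and $\rho_k\to0$. Let
$(\mu_t^{\rho_k})_{t\in\R}$ be the unique $\rho_k$-periodic evolution system of
measures of \eqref{ce} with $\rho=\rho_k$, and let $\mu^0$ be the unique invariant
measure of \eqref{coe}. Then $\mu_t^{\rho_k}\circ T_{\rho_k}^{-1}\to\mu^0$ weakly for
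each $t\in\R$. More precisely,
\[
\sup_{t\in\R}\dL\big(\mu_t^{\rho_k}\circ T_{\rho_k}^{-1},\mu^0\big)\le C\sqrt{\rho_k}.
\]
\end{thm}

\begin{proof}
Apply Theorem \ref{Trate} with $\rho_0(t)=t-\rho_k\lfloor t/\rho_k\rfloor$.
\end{proof}

\begin{rem}
Theorems \ref{Texist} and \ref{Trate} also cover unequal observation intervals of
length at most $\rho\le\rho^*$, a case raised in \cite[Remark 4.8]{LLP}. There
$(\mu_t)$ is unique among the evolution systems $(\nu_t)$ with
$\sup_t\int\|\xi\|\,d\nu_t<\infty$. It belongs to this class by \eqref{bound} and the
portmanteau theorem, and uniqueness follows by integrating \eqref{exp} against $\nu_s$
and letting $s\to-\infty$. Some such restriction is needed: for $du=-u\,dt$, the Dirac
masses at the segments of any solution $ae^{-t}$ form an evolution system of measures.
\end{rem}

\begin{thebibliography}{99}

\bibitem{BSY} J. Bao, J. Shao and C. Yuan.
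Approximation of invariant measures for regime-switching diffusions.
arXiv:1409.6445, 2014.

\bibitem{DR} G. Da Prato and M. R\"ockner.
A note on evolution systems of measures for time-dependent stochastic differential
equations. In {\em Seminar on Stochastic Analysis, Random Fields and Applications V},
pages 115--122. Birkh\"auser, 2007.

\bibitem{DS} S. S. Dhama and K. Spiliopoulos.
Uniform-in-time bounds for a stochastic hybrid system with fast periodic sampling and
small white-noise. arXiv:2404.18242, 2024.

\bibitem{DDD} N. H. Du, N. H. Dang and N. T. Dieu.
On stability in distribution of stochastic differential delay equations with Markovian
switching. {\em Systems \& Control Letters}, 65:43--49, 2014.

\bibitem{D} R. M. Dudley.
{\em Real Analysis and Probability}. Cambridge University Press, 2002.

\bibitem{H} A. Halanay.
{\em Differential Equations: Stability, Oscillations, Time Lags}. Academic Press, 1966.

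\bibitem{LLP} D. Li, Y. Lin and Z. Pu.
Non-autonomous hybrid stochastic systems with delays. arXiv:2204.06987, 2022.

\bibitem{LLP1} D. Li, Y. Lin and Z. Pu.
Non-autonomous stochastic lattice systems with Markovian switching.
arXiv:2204.00776, 2022.

\bibitem{LWW1} D. Li, B. Wang and X. Wang.
Periodic measures of stochastic delay lattice systems.
{\em Journal of Differential Equations}, 272:74--104, 2021.

\bibitem{LWW2} D. Li, B. Wang and X. Wang.
Limiting behavior of invariant measures of stochastic delay lattice systems.
{\em Journal of Dynamics and Differential Equations}, DOI: 10.1007/s10884-021-10011-7.

\bibitem{LS} J. Li and J. Shao.
Invariant probability measures for path-dependent regime-switching processes.
arXiv:2610.41515, 2026.

\bibitem{LLLM} X. Li, W. Liu, Q. Luo and X. Mao.
Stabilisation in distribution of hybrid stochastic differential equations by feedback
control based on discrete-time state observations. {\em Automatica}, 110210, 2022.

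\bibitem{LLW} W. Liu, C. Lv and X. Wang.
Approximation of invariant measures for stochastic differential delay equations with
Markovian switching by the semi-implicit Euler--Maruyama method. arXiv:2612.40683.

\bibitem{M} X. Mao.
Stabilization of continuous-time hybrid stochastic differential equations by
discrete-time feedback control. {\em Automatica}, 49(12):3677--3681, 2013.

\bibitem{MY} X. Mao and C. Yuan.
{\em Stochastic Differential Equations with Markovian Switching}.
Imperial College Press, 2006.

\bibitem{MS} P. Monmarch\'e and E. Strickler.
Asymptotic expansion of the invariant measure for Markov-modulated ODEs at high
frequency. arXiv:2309.16464, 2023.

\bibitem{T} A. R. Teel.
Connections between Razumikhin-type theorems and the ISS nonlinear small gain theorem.
{\em IEEE Transactions on Automatic Control}, 43(7):960--964, 1998.

\bibitem{WCT} R. Wang, T. Caraballo and N. H. Tuan.
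Asymptotic stability of evolution systems of probability measures for nonautonomous
stochastic systems: Theoretical results and applications. arXiv:2203.13039, 2022.

\bibitem{YHLM} S. You, L. Hu, J. Lu and X. Mao.
Stabilisation in distribution by delay feedback control for hybrid stochastic
differential equations. {\em IEEE Transactions on Automatic Control}, 67:971--977, 2022.

\bibitem{YM} C. Yuan and X. Mao.
Asymptotic stability in distribution of stochastic differential equations with Markovian
switching. {\em Stochastic Processes and their Applications}, 103(2):277--291, 2003.

\bibitem{YZM} C. Yuan, J. Zou and X. Mao.
Stability in distribution of stochastic differential delay equations with Markovian
switching. {\em Systems \& Control Letters}, 50(3):195--207, 2003.

\end{thebibliography}
\end{document}
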